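# Minimax matrix denoising without knowing the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $m$ by $n$ matrix $X_0$, with singular values $x_1\ge x_2\ge\cdots$, is observed in standard Gaussian noise. We construct a single denoiser, with no tuning parameter, whose mean squared error is at most
$$r(m+n-r)+\sum_{i>r}x_i^2+Ce^{-c(m+n-2r)}$$
for all $m$, $n$, $X_0$ and $r$ simultaneously. Here $C$ and $c$ are absolute positive constants.

The first two terms are the variance and squared bias of an oracle that knows the leading $r$ singular vectors of $X_0$. Neither coefficient can be reduced. The remainder is optimal up to the values of $C$ and $c$, so the price of not knowing the rank is positive but exponentially small.

The denoiser costs one singular value decomposition. As a corollary, it attains the asymptotic minimax lower bound of Donoho and Gavish at every rank fraction, which confirms their conjectured minimaxity gap for soft thresholding of general matrices.

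*Key words:* matrix denoising, oracle inequality, adaptation, singular value shrinkage, Stein unbiased risk estimate.

## 1. Introduction

Let $Y=X_0+Z$, where $X_0$ is an unknown real $m$-by-$n$ matrix, $m\le n$, and $Z$ has independent $\mathcal N(0,1)$ entries. The risk of a denoiser $\hat X$ is
$$R(\hat X,X_0)=\mathbb E\|\hat X(Y)-X_0\|_F^2 .$$
For $0\le r\le m$ put
$$d_r=r(m+n-r),\qquad b_r(X_0)=\sum_{i>r}x_i^2 .$$
Thus $d_r$ is the dimension of the set of matrices of rank at most $r$, and $b_r(X_0)$ is the squared distance from $X_0$ to that set.

An oracle that knew the leading $r$ left and right singular vectors of $X_0$ could project $Y$ on the corresponding tangent space of the set. Its risk would be exactly $d_r+b_r(X_0)$. It could also choose the best $r$, and so achieve the *ideal risk*
$$\min_{0\le r\le m}\{d_r+b_r(X_0)\}. \tag{1.1}$$

### 1.1. Attaining the ideal risk

We show that (1.1) can be attained from the data alone, up to a bounded additive term that is exponentially small in $m+n-2r$. There is no multiplicative loss, and there is no condition on the dimensions, the rank or the signal strength.

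### 1.2. Motivations

**1.2.1. Applications.** In practice the rank is unknown and the signal is only approximately of low rank. A guarantee in terms of (1.1) covers both difficulties. It also applies to prediction in reduced-rank regression with a fixed design and known noise level, after projecting the responses on the column space of the design.

**1.2.2. The gap left by soft thresholding.** Donoho and Gavish [7] computed the minimax risk of singular value soft thresholding (SVST), tuned to a known rank. For square matrices of small rank fraction it is about $3d_r$. They proved the lower bound $d_r-r$ for arbitrary denoisers, and conjectured that the factor $3$ can be removed. Our denoiser removes it without being given the rank.

**1.2.3. Parallels in minimax decision theory.** For a sparse vector in $\mathbb R^N$, the ideal keep-or-kill risk can be mimicked only within a factor of about $2\log N$ [8]. For matrices the corresponding factor turns out to be $1$. The remaining difficulty is the conflict between being minimax on a model and doing well on a submodel [1, 2], and we determine its size.

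**1.2.4. Earlier guarantees and methods.** Three lines of work are closest to ours.

- *Oracle inequalities.* Finite-sample bounds in terms of rank and approximation error appear in [3, 5, 12, 14]. The bound of [14] has coefficient one on $b_r$. All of them lose a constant factor on $d_r$.
- *Asymptotically optimal shrinkage.* For fixed rank and $m/n\to\beta$, the optimal shrinker of [10, 18] has worst-case asymptotic risk $r(m+n)$, to first order. For proportional rank, [22] treats rotationally invariant priors. The small-noise spectral error of such priors is compared with the dimension of the model in [13].
- *Stein-type estimators.* The Efron–Morris estimator [9] adapts to rank in finite samples [16, 17]. It requires $n\ge m+2$, and its worst-case risk at rank $r$ is $d_r+(m-r)(m-r+1)$.

Several of our ingredients are classical. The risk formula for singular-value denoisers is Stein's [20, 21]; see also [6]. So is the use of repulsion terms and ordered shrinkage coefficients. The cancellation in Lemma 5 is the one behind Calogero's solvable many-body model [4]. Lemma 3 is a statistical form of the IMS localization formula [19], and is related to the mixing arguments of [11, 15]. Our weights are a softened version of Akaike's rule.

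## 2. Results

Write $\nu=n-m$ and, for $0\le s\le m$,
$$p_s=m-s,\qquad q_s=n-s,\qquad k_s=p_sq_s,\qquad n_s=p_s+q_s+1 .$$
Then $d_s=mn-k_s$, and $n_s=d_s-d_{s-1}$ for $s\ge1$.

### 2.1. The oracle inequality

**Theorem 1** (The ideal risk is attainable). *There are absolute constants $C,c>0$ such that the denoiser $\hat X^*$ of Section 2.4 satisfies*
$$R(\hat X^*,X_0)\le\min_{0\le r\le m}\Big\{r(m+n-r)+b_r(X_0)+Ce^{-c(m+n-2r)}\Big\}$$
*for all $1\le m\le n$ and all $X_0\in\mathbb R^{m\times n}$.*

In particular, $R(\hat X^*,X_0)\le\sum_i\min(x_i^2,m+n)+C$.

### 2.2. Optimality of the three terms

**Theorem 2** (The variance and bias terms are jointly sharp). *For $0\le r<m$ and $b\ge0$, every denoiser satisfies*
$$\sup_{b_r(X_0)\le b}R(\hat X,X_0)\ge d_r+b-b^2/k_r .$$

Hence $\hat X^*$ is minimax to within an additive constant over all the classes $\{b_r\le b\}$ with $b\le\sqrt{k_r}$ at once. To discuss the remainder, define the excess risk at rank $r$ by
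$$e_r(\hat X)=\sup_{\operatorname{rank}X_0\le r}R(\hat X,X_0)-d_r .$$

**Theorem 3** (The price of not knowing the rank). *Let $0\le r<m$. If $e_{r+1}(\hat X)\le n_{r+1}$, then $e_r(\hat X)\ge e^{-6n_{r+1}}$. Consequently,*
$$e^{-6(n-m+1)}\le\inf_{\hat X}\ \max_{0\le r\le m}e_r(\hat X)\le Ce^{-c(n-m)} .$$

### 2.3. SVST vs. the global minimax MSE

Let $r/m\to\rho$ and $m/n\to\beta\in(0,1]$. Following [7], let $\mathcal M(\rho,\beta)$ and $\mathcal M^*(\rho,\beta)$ be the limiting minimax risks per entry over general matrices of rank at most $r$, for SVST and for all denoisers respectively.

**Corollary** (The minimaxity gap). *We have $\mathcal M^*(\rho,\beta)=\rho+\beta\rho-\beta\rho^2$, and $\hat X^*$ attains this value for all $\rho$ simultaneously. Moreover,*
$$\lim_{\rho\to0}\frac{\mathcal M(\rho,\beta)}{\mathcal M^*(\rho,\beta)}=2\Big(1+\frac{\sqrt\beta}{1+\beta}\Big).$$

The first statement follows from Theorems 1 and 2. The second then follows from the expansion $\mathcal M(\rho,\beta)=2(1+\sqrt\beta+\beta)\rho+o(\rho)$ of [7, Theorem 8].

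### 2.4. The denoiser

Let $Y=U_Y\operatorname{diag}(y)V_Y'$ be a singular value decomposition. Almost surely $y$ lies in the chamber $y_1>\cdots>y_m>0$. Put $\lambda_a=y_a^2$. We consider denoisers
$$\hat X_g=U_Y\operatorname{diag}\big(y_a(1-g_a(y))\big)V_Y' .$$
A *cut* $s\in\{0,\dots,m\}$ divides the indices into an upper block $i\le s$ and a lower block $j>s$. With empty sums equal to zero, set
$$D_s=\sum_{j>s}\lambda_j,\qquad \Lambda_s=\sum_{i\le s}\frac{n_i^2}{\lambda_i},\qquad E_s=4\sum_{i\le s<j}\frac{\lambda_i+\lambda_j}{(\lambda_i-\lambda_j)^2}.$$

*Candidates.* For each cut define
$$g^{(s)}_i=\frac{\nu-1+s-i}{\lambda_i}+\sum_{j>s}\frac2{\lambda_i-\lambda_j},\qquad g^{(s)}_j=1-h_s-\sum_{i\le s}\frac2{\lambda_i-\lambda_j},$$
where $h_s=\frac1{10}\exp\{-(\frac43k_s-D_s)_+/40\}$.

*Weights.* Let $\varepsilon=1/500$ and $\tau_a=2n_a+\varepsilon(2n_a-3\nu)$. We compare block averages of $\lambda$ with these thresholds through
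$$z(r,s)=\frac{\sum_{r<a\le s}(\lambda_a-\tau_a)}{\varepsilon(k_r-k_s)},\qquad z_s^+=\min_{r<s}z(r,s),\qquad z_s^-=\max_{r>s}z(s,r),$$
with $z_0^+=\infty$ and $z_m^-=-\infty$. Writing $[\,\cdot\,]$ for clipping to $[0,1]$, let
$$\chi_s=\big[\min(z_s^+,\,1-z_s^-)\big],\qquad \psi_s=\big[\min(9-10z_s^-,\ 2-40\Lambda_s/n_s)\big],$$
$$\omega_s=\Big(1+\frac{E_s}{(1+\Lambda_s)^{3/4}}\Big)^{-1},\qquad W_s=(\chi_s\omega_s)^{12}e^{\eta n_s\psi_s}.$$
Here $\eta>0$ is a small absolute constant, fixed in Section 7. Finally, put
$$\mathcal W=\sum_sW_s,\qquad w_s=W_s/\mathcal W,\qquad g^*=\sum_sw_sg^{(s)},\qquad \hat X^*=\hat X_{g^*}.$$

The factor $\chi_s$ retains the cuts that nearly minimize a penalized residual. The factor $\omega_s$ discounts cuts that separate nearby singular values. The exponential factor favors a cut at a wide gap. Lemma 7 shows that $\mathcal W>0$.

### 2.5. Outline of this paper

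Section 3 collects auxiliary facts. Section 4 constructs statistics $T_r$ with $mn+\mathbb ET_r\le d_r+b_r$. Sections 5–7 show that the unbiased risk estimate of $\hat X^*$ is *pointwise* at most $mn+T_r+Ce^{-cn_r}$ for every $r$, which proves Theorem 1. Section 8 proves Theorems 2 and 3.

## 3. Preliminaries

### 3.1. Notation and elementary bounds

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. They do not depend on $\eta$ until $\eta$ has been fixed. Gradients $\nabla$ are taken in $y$, while $\partial_a=\partial/\partial\lambda_a$.

For $r<s$ we have $n_r\le3q_r$, so
$$k_r-k_s=\sum_{r<a\le s}n_a=(s-r)(q_r+p_s)\ge(s-r)n_r/3 . \tag{3.1}$$
The thresholds $\tau_a$ are affine in $a$ with slope at most $-4$. They satisfy
$$\tau_a\ge n_a,\qquad \tau_a+\varepsilon n_a=2n_a+3\varepsilon(p_{a-1}^2-p_a^2)\le3n_a . \tag{3.2}$$
Call a cut $s$ *active* if $\chi_s>0$. This means that
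$$\sum_{r<i\le s}\lambda_i>\sum_{r<i\le s}\tau_i\quad\text{for all }r<s, \tag{3.3}$$
$$\sum_{s<j\le r}\lambda_j<2(k_s-k_r)+3\varepsilon(p_s^2-p_r^2)\quad\text{for all }r>s. \tag{3.4}$$

**Lemma 1.** *Let $s$ be active.*

(a) *For $i\le s$, $\lambda_i\ge\max(n_s,n_i/2)$. For $j>s$, $\lambda_j\le\min(3n_s,6q_s)$.*

(b) *For every $t>s$, $\Lambda_t\ge(t-s)n_s/9$.*

(c) *An index $i\le s$ with $\lambda_i\ge6n_s$ contributes at most $24n_s/\lambda_i$ to $E_s$.*

*Proof.* The value $\lambda_i$ is at least the average of $\lambda_i,\dots,\lambda_s$, which exceeds $(\tau_i+\tau_s)/2$. Also $\lambda_j\le\lambda_{s+1}\le3n_{s+1}$. This gives (a).

By Cauchy–Schwarz, (3.2) and (3.4),
$$\Lambda_t\ge\frac{(k_s-k_t)^2}{\sum_{s<j\le t}\lambda_j}\ge\frac{k_s-k_t}3 .$$
Now (3.1) gives (b). In (c) we have $\lambda_j\le\lambda_i/2$, so each of the $p_s\le n_s$ terms is at most $24/\lambda_i$. ∎

### 3.2. The unbiased risk estimate

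Define
$$\mathcal S(g)=\sum_a\lambda_a\big(g_a^2-2g_a\mu_a-4\partial_ag_a\big),\qquad \mu_a=\frac{\nu+1}{\lambda_a}+\sum_{b\ne a}\frac2{\lambda_a-\lambda_b}.$$
With $\xi_a=y_ag_a$ and $J(y)=\prod_ay_a^\nu\prod_{a<b}(y_a^2-y_b^2)$, this is
$$\mathcal S(g)=|\xi|^2-2J^{-1}\operatorname{div}(J\xi). \tag{3.5}$$

**Lemma 2** (Stein's formula). *If $g$ is bounded and Lipschitz on the chamber, then $R(\hat X_g,X_0)=mn+\mathbb E\,\mathcal S(g)$.*

*Proof.* Let $\Xi=Y-\hat X_g$, and let $\phi$ be the density of $Z$. The risk is $mn+\mathbb E|\xi|^2-2\mathbb E\langle Z,\Xi\rangle$, and
$$\mathbb E\langle Z,\Xi\rangle=-\int\langle\nabla_Y\phi(Y-X_0),\Xi(Y)\rangle\,dY .$$
Since $\Xi$ is equivariant under $O_m\times O_n$, we may replace $\phi(Y-X_0)$ by its average $f$ over this group. The function $f$ is smooth, rapidly decreasing and invariant.

In singular value coordinates, Lebesgue measure is proportional to $J(y)\,dy$ and the integrand is $\nabla f\cdot\xi$. Integrate by parts on the chamber. The boundary terms vanish, because $J=0$ when $y_a=y_{a+1}$ and $\xi_m=0$ when $y_m=0$. Hence $\mathbb E\langle Z,\Xi\rangle=\mathbb E\,J^{-1}\operatorname{div}(J\xi)$. ∎

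### 3.3. Averaging denoisers

For active $s$, let $v_s=\nabla\log W_s$.

**Lemma 3.** *At almost every $y$ with $\mathcal W>0$, and for every vector $v\in\mathbb R^m$,*
$$\mathcal S(g^*)\le\sum_{s\text{ active}}w_s\big\{\mathcal S(g^{(s)})+|v_s-v|^2\big\}.$$

*Proof.* Let $\xi^{(s)}$ correspond to $g^{(s)}$, and put $\delta_s=\xi^{(s)}-\sum_tw_t\xi^{(t)}$. Then $\sum_sw_s\delta_s=0$. Inactive cuts have $W_s=0$ and $\nabla W_s=0$. For active cuts, $\nabla w_s=w_s(v_s-\sum_tw_tv_t)$. So (3.5) gives
$$\mathcal S(g^*)=\sum_sw_s\big\{\mathcal S(g^{(s)})-|\delta_s|^2-2(v_s-v)\cdot\delta_s\big\}.$$
Completing the square proves the lemma. ∎

## 4. The residual of a rank-$r$ fit

The residual $D_r$ is smaller on average than the residual of a linear model of the same dimension. We need an observable lower bound on the difference. Put
$$\sigma_r=\sum_{i\le r}\frac1{\lambda_i},\qquad \gamma(\sigma)=\frac{\sigma}{1+3\sigma},\qquad \Gamma_r=k_r\gamma(\sigma_r),\qquad T_r=D_r-2k_r+\Gamma_r .$$
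The function $\gamma$ is increasing, $1$-Lipschitz and bounded by $1/3$.

**Lemma 4.** *For all $X_0$ and $r$, $\mathbb E(D_r+\Gamma_r)\le k_r+b_r(X_0)$. Equivalently, $mn+\mathbb ET_r\le d_r+b_r(X_0)$.*

*Proof.* The cases $r=0$ and $r=m$ are immediate. Otherwise, by invariance, take $X_0$ diagonal with decreasing entries.

Condition on the first $r$ rows of $Y$. Choose an orthogonal matrix $O$, depending only on these rows, such that
$$YO=\begin{pmatrix}A&0\\F&G\end{pmatrix},$$
where $A$ is $r$-by-$r$ and almost surely invertible. Conditionally, the entries of $(F,G)$ are independent Gaussians of variance one. Their squared means sum to $b_r=b_r(X_0)$.

Let $L=\binom AF$. Projecting $YO$ on the column space of $L$ gives a matrix of rank $r$, so
$$D_r\le\|G\|_F^2-\operatorname{tr}\big(G'F(L'L)^{-1}F'G\big).$$
Given also $F$, the mean of $GG'$ dominates $q_rI$. Therefore
$$\mathbb ED_r\le k_r+b_r-q_r\sum_f\mathbb E\,f'(L'L)^{-1}f, \tag{4.1}$$
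where $f'$ runs over the $p_r$ rows of $F$.

Fix one such row, and let $M=L'L-ff'$ and $Q=f'M^{-1}f$. Then $f'(L'L)^{-1}f=Q/(1+Q)$. Let $\mathbb E_f$ integrate over this row only.

We have $\mathbb E_fQ\ge\operatorname{tr}M^{-1}$. Moreover, $Q$ is a sum of squares of Gaussian variables, and every Gaussian $\zeta$ satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. By Minkowski's inequality, $\mathbb E_fQ^2\le3(\mathbb E_fQ)^2$. Cauchy–Schwarz now gives
$$\mathbb E_f\frac Q{1+Q}\ge\frac{(\mathbb E_fQ)^2}{\mathbb E_fQ+\mathbb E_fQ^2}\ge\gamma(\operatorname{tr}M^{-1}).$$
Finally, $\operatorname{tr}M^{-1}\ge\operatorname{tr}(L'L)^{-1}\ge\sigma_r$, because $L$ is a submatrix of $YO$. Substituting in (4.1) proves the lemma. ∎

## 5. The risk of a single cut

Define
$$H_s=\sum_{i\le s}\frac{(\nu-1)^2+(s-i)^2}{\lambda_i},\qquad K_s=\frac{k_s}{25}\,\mathbf 1\{D_s\ge\tfrac43k_s\}.$$

**Lemma 5** (The two blocks decouple). *For every cut $s$, almost everywhere,*
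$$\mathcal S(g^{(s)})\le D_s-2k_s-K_s-H_s+E_s+Ce^{-cn_s}.$$

*Proof.* Let $u_{ij}=1/(\lambda_i-\lambda_j)$ for $i\le s<j$. Put $f_i=2\sum_ju_{ij}$ and $f_j=-2\sum_iu_{ij}$. Write $g^{(s)}=g^0+f$ and $\mu=\mu^0+f$, so that $\mu^0_a$ involves only the block containing $a$. Then
$$\mathcal S(g^{(s)})=\sum_a\lambda_a\big((g^0_a)^2-2g^0_a\mu^0_a-4\partial_ag^0_a\big)-\sum_a\lambda_a\big(f_a^2+2f_a\mu_a^0+4\partial_af_a\big). \tag{5.1}$$

*The second sum.* Let
$$P=\sum_i\sum_{j<j'}\lambda_iu_{ij}u_{ij'}+\sum_j\sum_{i<i'}\lambda_ju_{ij}u_{i'j}.$$
Direct expansion gives $\sum_a\lambda_af_a^2=E_s+8P$ and $4\sum_a\lambda_a\partial_af_a=-2E_s$. Next, $\sum_af_a=0$, and
$$\frac{\lambda_iu_{ij}-\lambda_{i'}u_{i'j}}{\lambda_i-\lambda_{i'}}=-\lambda_ju_{ij}u_{i'j},\qquad\frac{\lambda_ju_{ij}-\lambda_{j'}u_{ij'}}{\lambda_j-\lambda_{j'}}=\lambda_iu_{ij}u_{ij'}.$$
These identities give $2\sum_a\lambda_af_a\mu^0_a=-8P$. So the second sum in (5.1) equals $-E_s$.

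*The upper block.* Its contribution to the first sum is
$$\sum_{i\le s}\frac{(s-i)^2-(\nu-1)^2}{\lambda_i}-4\sum_{i<i'\le s}\frac{i'-i}{\lambda_i-\lambda_{i'}}.$$
This is at most $-H_s$, since $\lambda_i-\lambda_{i'}\le\lambda_i$ and $\sum_{i<i'\le s}(i'-i)\ge(s-i)^2/2$ for each $i$.

*The lower block.* Suppose $s<m$. Drop the subscript $s$ and regard $h$ as a function of $D$. Since $\sum_j\lambda_j\mu_j^0=p(\nu+1)+p(p-1)=k$, the contribution is
$$(1-h)^2D-2(1-h)k+4Dh'\le D-2k-h(1.8D-2k).$$
Here we used $h\le1/10$ and $h'\le h/40$.

The quantity $h(1.8D-2k)$ is at least $k/25$ when $D\ge4k/3$, and it is nonnegative when $D\ge10k/9$. For smaller $D$ it is at least $-\frac k5e^{-k/180}$. By (3.1), $k\ge n_s/3$, which completes the proof. ∎

An active cut competes with every $T_r$, and does so with a margin.

**Lemma 6.** *There is an absolute constant $c_0>0$ such that, for every active $s$ and every $r$, almost everywhere,*
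$$\mathcal S(g^{(s)})\le T_r+E_s-c_0\Lambda_s-c_0(k_r-k_s)_++Ce^{-cn_s}.$$

*Proof.* Let $M=T_r-(D_s-2k_s-K_s-H_s)$. By Lemma 5 it suffices to prove
$$M\ge c(\Gamma_s+H_s)+c(k_r-k_s)_+ \tag{5.2}$$
and
$$\Lambda_s\le C(\Gamma_s+H_s)+Ce^{-n_s}. \tag{5.3}$$
Inequality (5.2) is clear for $r=s$. Otherwise put $\ell=|r-s|$.

*Proof of (5.2) for $r<s$.* Let bars denote averages over $r<i\le s$. Applying Jensen's inequality to half of $H_s$ gives
$$M\ge\ell\Big(\bar\lambda-2\bar n+\frac{(\nu-1)^2}{2\bar\lambda}\Big)+\Gamma_r+\frac12H_s .$$
By (3.3), $\bar\lambda\ge\bar\tau\ge|\nu-1|$, and the bracket is increasing in $\bar\lambda$ on this range. Since $\bar\tau\le3\bar n$, the bracket is at least
$$\varepsilon(2\bar n-3\nu)+\frac{(\nu-1)^2}{6\bar n}.$$
If $\bar n\ge2\nu$, this is at least $\varepsilon\bar n/2$. Otherwise $\nu+1\le\bar n<2\nu$, so $\nu\ge2$ and $\nu-1\ge\bar n/4$. The expression is then at least $\bar n/96-\varepsilon\bar n\ge\varepsilon\bar n/2$. Thus
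$$M\ge\tfrac\varepsilon2(k_r-k_s)+\Gamma_r+\tfrac12H_s .$$
Lemma 1(a) gives $\Gamma_s\le\Gamma_r+k_s\ell/n_s\le\Gamma_r+(k_r-k_s)$, and (5.2) follows.

*Proof of (5.2) for $r>s$.* Now $M=\Delta+\Gamma_r+K_s+H_s$, where by (3.4)
$$\Delta=2(k_s-k_r)-(D_s-D_r)\ge-3\varepsilon(p_s^2-p_r^2).$$

Suppose first that $k_r\ge k_s/4$. Lemma 1(a) gives $\sigma_r\ge\ell/(6q_s)$, so $\gamma(\sigma_r)\ge\ell/(9q_s)$. Averaging this bound with $\gamma(\sigma_r)\ge\gamma(\sigma_s)$ yields
$$\Gamma_r\ge\Gamma_s/8+p_s\ell/72 .$$
Since $\Delta\ge-6\varepsilon p_s\ell$ and $6\varepsilon<1/72$, we get $M\ge\Gamma_s/8+H_s$.

Suppose next that $k_r<k_s/4$. If $D_s<\frac43k_s$, then $\Delta\ge\frac32k_s-D_s\ge k_s/6$. If $D_s\ge\frac43k_s$, then $\Delta+K_s\ge(\frac1{25}-3\varepsilon)k_s\ge k_s/30$. As $\Gamma_s\le k_s/3$, (5.2) holds in both cases.

*Proof of (5.3).* With $a=s-i$, we have $n_i=2p_s+(\nu-1)+2a+2$. Unless $p_s=\nu-1=a=0$, it follows that
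$$n_i^2\le49\big(k_s+(\nu-1)^2+a^2\big).$$
In the exceptional case $n_s=2$, and the corresponding term of $\Lambda_s$ is at most $2$.

It remains to bound $k_s\sigma_s$. Indices with $a\ge q_s$ have $k_s\le a^2$, so they contribute at most $H_s$. Let $\sigma'$ be the sum of $1/\lambda_i$ over the other indices. By Lemma 1(a), $\sigma'\le q_s/n_s\le1$. Hence $k_s\sigma'\le4k_s\gamma(\sigma')\le4\Gamma_s$. ∎

## 6. A well-separated cut always exists

The term $E_s$ is unbounded when the cut separates nearby singular values. The next lemma is deterministic. It finds, for every spectrum, an active cut at which $E_s$ is of smaller order than the margin $\Lambda_s$.

**Lemma 7.** *For every $y$ in the chamber there is a cut $t$ with*
$$z_t^+\ge\tfrac14,\qquad z_t^-\le\tfrac34,\qquad E_t\le C(1+\Lambda_t)^{3/4}.$$
*In particular, $\mathcal W\ge W_t\ge c$.*

*Proof.* A cut $s$ minimizes $\sum_{j>s}(\lambda_j-\tau_j-\theta\varepsilon n_j)$ exactly when $z_s^-\le\theta\le z_s^+$. The intervals
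$$I_s=\{\theta\in[\tfrac14,\tfrac34]:z_s^-\le\theta\le z_s^+\}$$
therefore cover $[\frac14,\frac34]$.

Let $t_1<t_2<\cdots$ be the cuts for which $I_s$ is nonempty. All of them are active and satisfy the first two inequalities. Since $\sum_l1/(4l^2)<1/2$, there is an $l$ such that the interval $I_t=[\theta_1,\theta_2]$ of $t=t_l$ has length at least $1/(4l^2)$. We may assume $0<t<m$, since otherwise $E_t=0$.

For $i\le t<j$, comparison with block averages gives
$$\lambda_i\ge\frac{\tau_i+\tau_t}2+\theta_2\varepsilon n_t,\qquad\lambda_j\le\frac{\tau_{t+1}+\tau_j}2+\theta_1\varepsilon n_t .$$
Consequently
$$\lambda_i-\lambda_j\ge G+(j-i),\qquad G=\frac{\varepsilon n_t}{4l^2}. \tag{6.1}$$
Call $i\le t$ *near* if $\lambda_i<6n_t$, and *far* otherwise.

*Far indices.* By Lemma 1(c), these contribute at most $24\sum_{i\le t}n_i/\lambda_i$ to $E_t$. Each term of this sum is at most $2$, and the $n_i$ are distinct positive integers. So the terms with $n_i\le\sqrt{\Lambda_t}$ total at most $2\sqrt{\Lambda_t}$. The other terms total at most $\sqrt{\Lambda_t}$, by the definition of $\Lambda_t$.

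*Near indices.* Let $A$ be their number and put $\zeta=\Lambda_t/n_t$. Each near index contributes at least $n_t/6$ to $\Lambda_t$, so $A\le6\zeta$. Lemma 1(b), applied at $t_1$, gives $l\le1+9\zeta$. By (6.1), the near indices contribute to $E_t$ at most
$$36n_t\sum_{a=1}^A\sum_{u\ge a}\frac1{(G+u)^2}\le72n_t\log\Big(1+\frac AG\Big)\le72n_t\log\Big(1+\frac{C\zeta(1+\zeta)^2}{n_t}\Big).$$
If $\zeta\le1$, this is at most $C$. If $\zeta>1$, the inequality $\log(1+x)\le4x^{1/4}$ bounds it by $C(n_t\zeta)^{3/4}=C\Lambda_t^{3/4}$. ∎

## 7. The oracle inequality

**Lemma 8.** *For active $s$, almost everywhere,*
$$|v_s|^2\le C\big(\chi_s^{-2}+E_s+\eta^2n_s\mathbf 1\{\psi_s>0\}\big).$$
*The function $g^*$ is bounded and Lipschitz on the chamber.*

*Proof.* Almost everywhere, $\nabla\chi_s$ is either zero or, up to sign, the gradient of a block average $z\in(0,1)$ between $s$ and some other cut $r$. By (3.2), the sum of $\lambda_a$ over that block is at most $3|k_r-k_s|$. Then (3.1) gives
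$$|\nabla z|^2\le\frac{12}{\varepsilon^2|k_r-k_s|}\le\frac C{n_s}.$$

Next, $E_s$ is the sum of the terms $e=2(y_i\pm y_j)^{-2}$. Each satisfies $|\nabla e|=2e^{3/2}$, so $|\nabla E_s|\le2E_s^{3/2}$. Lemma 1(a) gives $|\nabla\Lambda_s|\le2\Lambda_s/\sqrt{n_s}$. It follows that
$$|\nabla\log\omega_s|\le2\sqrt{E_s}+2 .$$
The same bounds give $|\nabla\psi_s|^2\le C/n_s$, because $\Lambda_s<n_s/20$ wherever $\psi_s>0$. This proves the first claim.

For the second claim, constants may depend on $m$, $n$ and $\eta$. Where $s$ is active, $\lambda_i\ge1$ for $i\le s$. There $\Lambda_s$ is bounded and
$$\omega_s=O\big((1+E_s)^{-1}\big),\qquad |g^{(s)}|=O\big(1+\sqrt{E_s}\big),\qquad|\nabla g^{(s)}|=O(1+E_s).$$
So the locally Lipschitz functions $W_s$ and $W_sg^{(s)}$ are bounded and have bounded gradients. The chamber is convex and $\mathcal W\ge c$, so $g^*$ is bounded and Lipschitz. ∎

**Proof of Theorem 1.** By Lemmas 2, 4 and 8, it suffices to show that for every $r$, almost everywhere,
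$$\mathcal S(g^*)\le T_r+Ce^{-cn_r}. \tag{7.1}$$

Fix $y$. Let $o$ be the smallest active cut, let $N=n_o$, and let $t$ be the cut from Lemma 7. By Lemma 1(b),
$$\Lambda_s\ge(s-o)N/9\quad\text{and hence}\quad\psi_s=0\qquad\text{for all }s>o. \tag{7.2}$$
Choose $v=v_o$ if $\psi_o>0$, and $v=0$ otherwise. Lemmas 3 and 6 give
$$\mathcal S(g^*)\le T_r-c_0(k_r-k_o)_++\sum_{s\text{ active}}w_sL_s, \tag{7.3}$$
where
$$L_s=E_s-c_0\Lambda_s+Ce^{-cn_s}+|v_s-v|^2 .$$
We show that the sum in (7.3) is at most $Ce^{-cN}$.

*Step 1: the cut $o$ when $\psi_o>0$.* In this case $z_o^-<9/10$ and $\Lambda_o<N/20$. The second inequality forces $\lambda_i>20n_i$ for all $i\le o$. Hence $z_o^+\ge1$ and $\chi_o\ge1/10$. Lemma 1(c) gives $E_o\le24\Lambda_o/N\le2$. Therefore
$$W_o\ge ce^{\eta N\psi_o},\qquad|v|^2\le C+C\eta^2N,\qquad L_o\le-\frac{c_0}4\Lambda_o+Ce^{-cN}. \tag{7.4}$$
For the last inequality, use $E_o\le\frac34c_0\Lambda_o$ when $N\ge32/c_0$, and $E_o\le2$ for smaller $N$.

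We now fix $\eta$ so small that the term $C\eta^2N$ in (7.4) is at most $c_0N/72$.

*Step 2: active cuts with $\psi_s=0$.* For such a cut, either $v=0$ or $s>o$. In both cases (7.2) and (7.4) give $2|v|^2\le C+c_0\Lambda_s/4$. By Lemma 8,
$$L_s\le Q_s-\frac{c_0}4\Lambda_s,\qquad Q_s=\Big(C\chi_s^{-2}-\frac{c_0}4\Lambda_s\Big)_++\Big(CE_s-\frac{c_0}4\Lambda_s\Big)_+ .$$
We claim that $W_sQ_s\le C(1+\Lambda_s)^{-2}$. Recall that here $W_s=\chi_s^{12}\omega_s^{12}$.

- If the first term of $Q_s$ is positive, then $\chi_s^2\le C/(1+\Lambda_s)$. Its product with $W_s$ is at most $C\chi_s^{10}\le C(1+\Lambda_s)^{-5}$.
- If $\Lambda_s\le1$, the product of the second term with $W_s$ is at most $C\omega_sE_s\le C$.
- If $\Lambda_s>1$ and the second term is positive, then $E_s\ge c\Lambda_s$. The product is at most $C(1+\Lambda_s)^9E_s^{-11}\le C\Lambda_s^{-2}$.

This proves the claim. By (7.2), the sum of $W_sQ_s$ over these cuts is at most $C$.

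*Step 3: conclusion.* Keep only the negative term belonging to $t$. Since $W_t\ge c$, Steps 1 and 2 give
$$\sum_sw_sL_s\le Ce^{-cN}+\frac{C-c\Lambda_t}{\mathcal W}.$$
If $\psi_o=1$, then $\mathcal W\ge ce^{\eta N}$ by (7.4), and the right side is at most $Ce^{-cN}$.

If $\psi_o<1$, then $\Lambda_t\ge N/40$. For $t>o$ this follows from (7.2). For $t=o$ it follows from $z_t^-\le3/4$ and the definition of $\psi_o$. The fraction is then negative once $N$ exceeds an absolute constant, and it is always at most $C$. So the right side is again at most $Ce^{-cN}$.

We have shown that
$$\mathcal S(g^*)\le T_r-c_0(k_r-k_o)_++Ce^{-cn_o}.$$
If $r\ge o$, then $n_o\ge n_r$ and (7.1) follows. If $r<o$, then by (3.1) the last two terms total at most $C-c_0n_r/3$, which is bounded by a constant times $e^{-n_r}$. This proves (7.1). ∎

## 8. Lower bounds

As in [7], the difficult signals have their leading singular values at infinity. In that limit the problem splits into a linear part of dimension $d_r$ and a smaller denoising problem.

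For a $p_r$-by-$q_r$ matrix $K$, let $\mathcal X(K)$ be the set of matrices obtained by adding $K$ to the lower right corner of a matrix of rank $r$.

**Lemma 9.** *Let $r<m$, $e_r(\hat X)<\infty$ and $\delta>0$. There is a denoiser $\hat K$ for $p_r$-by-$q_r$ matrices such that, for every $K$,*
$$R(\hat K,K)\le\sup_{X_0\in\mathcal X(K)}R(\hat X,X_0)-d_r+\delta .$$

*Proof.* For $r=0$, take $\hat K=\hat X$. Otherwise let $I^{(r)}$ be the $m$-by-$n$ matrix with $I_r$ in its upper left corner and zeros elsewhere. Define
$$\hat X_u(Y)=\hat X(Y+uI^{(r)})-uI^{(r)} .$$
These functions are bounded in $L^2(\phi)$. Along a sequence $u\to\infty$ they converge weakly to some $\hat X_\infty$.

For any matrix $\Theta$ and all large $u$, write
$$\Theta=\begin{pmatrix}A&B_1\\B_2&K\end{pmatrix},\qquad\Theta_u=\begin{pmatrix}A&B_1\\B_2&K+B_2(uI_r+A)^{-1}B_1\end{pmatrix}.$$
Then $uI^{(r)}+\Theta_u\in\mathcal X(K)$ and $\Theta_u\to\Theta$. On each ball, $\phi(\cdot-\Theta_u)/\phi(\cdot-\Theta)\to1$ uniformly. Weak lower semicontinuity on balls, followed by monotone convergence, gives
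$$R(\hat X_\infty,\Theta)\le\liminf_uR(\hat X_u,\Theta_u)\le\sup_{X_0\in\mathcal X(K)}R(\hat X,X_0).$$

Now give the $d_r$ entries of $A$, $B_1$ and $B_2$ independent $\mathcal N(0,\kappa)$ priors. For every fixed $K$, the average error on these entries is at least $d_r\kappa/(1+\kappa)$. This is at least $d_r-\delta$ for large $\kappa$.

Let $\hat K$ be the corner block of $\hat X_\infty$, averaged over the observations outside the corner. Those observations are independent of the corner, and their law does not depend on $K$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 2.** We may assume $e_r(\hat X)<\infty$. Give $K$ independent entries $\pm a$ with equal probability, where $a^2=b/k_r$. Every matrix in $\mathcal X(K)$ then has $b_r\le b$.

With $\zeta\sim\mathcal N(0,1)$, the Bayes risk per entry is
$$a^2\big(1-\mathbb E\tanh(a^2+a\zeta)\big)\ge a^2(1-a^2),$$
because $\tanh$ is odd and $1$-Lipschitz. Apply Lemma 9 and let $\delta\to0$. ∎

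**Proof of Theorem 3.** By Lemma 9, $R(\hat K,0)\le e_r(\hat X)+\delta$, and $R(\hat K,K)\le2n_{r+1}+\delta$ for every $K$ of rank one. We use the two-point argument of [2].

Take $K$ of rank one with $\|K\|_F=1+\sqrt{2n_{r+1}+\delta}$. The bias at $K$ has norm at most $\sqrt{2n_{r+1}+\delta}$, so $\|\mathbb E_K\hat K\|_F\ge1$. The likelihood ratio of $K$ against $0$ has second moment $e^{\|K\|_F^2}$. By Cauchy–Schwarz,
$$1\le\big(e_r(\hat X)+\delta\big)\,e^{\|K\|_F^2}.$$
Let $\delta\to0$ and use $(1+\sqrt{2x})^2\le6x$ for $x\ge1$. This proves the first assertion.

For the displayed lower bound, take $r=m-1$, so that $n_{r+1}=n-m+1$. Either $e_m(\hat X)>1$, or the first assertion applies. The displayed upper bound follows from Theorem 1. ∎

## 9. Discussion

Two features of the singular values explain why matrices avoid the multiplicative loss found for sparse vectors.

- *Repulsion can be corrected almost exactly.* The risk estimate of the truncated SVD contains the term $4\sum_{i\le r<j}\lambda_j/(\lambda_i-\lambda_j)$. The correction in Lemma 5 replaces it by $E_r$. For a well-separated signal above a typical noise bulk, this is smaller by a factor of order $n-r$.
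- *Ambiguous data come with a margin.* If two cuts are both active, the larger one has a margin of order at least $m+n-2s$, where $s$ is the smaller (Lemmas 1 and 6). This margin pays for the choice between them.

We have not optimized the constants. The proof gives a very large $C$ and a very small $c$, so it does not provide useful numerical bounds for small matrices. The noise is assumed Gaussian with known variance, and the positive semidefinite class of [7] is not treated.

A natural next question is whether $b_r$ in Theorem 1 can be replaced by the linear minimax value $k_rb_r/(k_r+b_r)$, with a bounded remainder.
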